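# On Near-Optimal Decode-Forward Scheduling for the Phase-Fading Half-Duplex Multiple-Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the transmit/listen schedule that maximizes the decode-forward (DF) rate of a $D$-node phase-fading half-duplex multiple-relay channel with a given decoding order. The algorithms of Ong, Motani, and Johnson take time exponential in $D$, even when the channel is received signal-to-noise ratio (rSNR) degraded. We show that, for every fixed $\epsilon>0$, a randomized polynomial-time algorithm attains a fraction $1-\epsilon$ of the optimal DF rate on every rSNR-degraded channel. We attain the same fraction on path-loss networks of fixed dimension and attenuation exponent, with arbitrary positions, powers, and decoding order. There the time is polynomial if the diameter and the ratio of the noise variances are bounded, and quasi-polynomial if they are polynomial in $D$. For arbitrary gains we attain a fraction $1/2-\epsilon$. Finally, we prove that exact optimization is NP-hard for rSNR-degraded gains, and that approximation within some constant factor is NP-hard for path-loss networks with unrestricted diameter and noise variances.

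**Index Terms:** Approximation scheme, decode-forward, half duplex, multiple-relay channel, phase fading, scheduling.

## I. Introduction

This paper concerns the half-duplex multiple-relay channel (HD-MRC), in which $D-2$ relays help a source reach a destination and no relay can listen while it transmits. A *state* specifies which relays transmit, and a *schedule* assigns a fraction of time to each state.

Ong, Motani, and Johnson [1] expressed the decode-forward (DF) rate of the phase-fading HD-MRC as a maximin over schedules. They reduced this maximin to at most $D-1$ constrained maximizations, and to a single one for received signal-to-noise ratio (rSNR) degraded channels. Each maximization still has $2^{D-2}$ variables. They pointed out this cost, and noted that the available heuristic does not guarantee optimality.

We remove the exponential cost for rSNR-degraded channels, at an arbitrarily small loss in rate. The difficulty is that every node may hear every node upstream of it, and many weak links may together carry most of the rate. The network therefore cannot be cut into small independent parts.

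Our contributions, all for a given decoding order, are as follows. The algorithms are randomized.

1. For rSNR-degraded channels, we attain a fraction $1-\epsilon$ of the optimal DF rate in polynomial time, for each fixed $\epsilon$. No sparsity or SNR assumption is needed (Theorem 1).
2. For path-loss networks of fixed dimension and attenuation exponent, we attain the same fraction without assuming degradedness. The time is polynomial in the input length, times a factor that is quasi-polynomial in the diameter and in the ratio of the noise variances (Theorem 2).
3. For arbitrary gains, we attain a fraction $1/2-\epsilon$ in polynomial time (Theorem 3).
4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the first result cannot be made exact or polynomial in $1/\epsilon$, and it cannot be extended to all path-loss networks (Theorem 4).

### A. Related Work

DF with several full-duplex relays was developed by Xie and Kumar [2] and by Kramer, Gastpar, and Gupta [3]. The half-duplex rate used here is from [1], which also credits an independent derivation by Rost and Fettweis. Wang, Ong, and Motani [4] treated DF scheduling as a linear program, observed that few states are needed, and gave heuristics for finding them. Beres and Adve [5] optimized DF when only one node transmits at a time.

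Later work has mostly scheduled for the cut-set bound. Etkin et al. [6] gave an algorithm that is exponential only in the size of certain groups of nodes. It is polynomial for sparse topologies such as narrow layered networks, but a fully connected network forms a single group. Cardone, Tuninetti, and Knopp [7] proved that $D-1$ states suffice and proposed an iterative algorithm. The linear program underlying their result has one variable per state. Ezzeldin et al. [8] found schedules in polynomial time for lines in which only neighbors are linked, and showed that finding the best half-duplex route is NP-hard. We know of no earlier approximation scheme or hardness result for the DF scheduling problem of [1].

We use several known tools:

- multiplicative weights [9];
- randomly shifted grids [10], and the grouping of distant sources as in multipole methods [11];
- guessing linear forms and enforcing the guesses by a linear program [12];
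- top-down rounding of a linear program on a tree [13], in the form used for tree labeling [14], [15].

Our weighted objective has the same form as the revenue function of Hartline, Mirrokni, and Sundararajan [16], who used its submodularity and the factor $1/4$ of a random set. Theorem 3 combines that submodularity with the algorithm of [17]. The main new steps are the decomposition of the gains in Lemma 4 and the variance control in Lemma 3, whose rounding loss does not grow with the depth of the tree.

## II. Channel Models

### A. The Phase-Fading HD-MRC

Node $1$ is the source, node $D$ is the destination, and the nodes decode in the order of their indices. Node $k$ has per-symbol power $P_k\ge0$, node $i$ has Gaussian noise of variance $N_i>0$, and the link from $k$ to $i$ has power gain $\lambda_{k,i}$. The phases are uniform, independent across links and channel uses, and known only to the receiver of the link. Put
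$$a_{ki}=\lambda_{k,i}P_k/N_i\quad(k<i),\qquad a_{ki}=0\quad(k\ge i).$$

A state is a vector $x\in\{0,1\}^D$ with $x_1=1$ and $x_D=0$, where $x_k=1$ means that node $k$ transmits. A schedule $p$ is a distribution on states. Let $\sigma_i(x)=\sum_k a_{ki}x_k$ and $\Gamma(y)=\log_2(1+y)$. By [1, Theorem 4], DF achieves all rates below
$$R_{\rm DF}=\max_p R(p),\qquad R(p)=\min_{2\le i\le D}\ \mathbb E_p\big[(1-x_i)\Gamma(\sigma_i(x))\big].\tag{1}$$

Let $F_i=\sum_k a_{ki}$, and let $R_{\rm F}=\min_{i\ge2}\Gamma(F_i)$ be the full-duplex DF rate. We assume $R_{\rm F}>0$.

Under the uniform schedule, $x_i$ is independent of $\sigma_i$, and $\mathbb E\sigma_i\ge F_i/2$. Hence, for every concave nondecreasing $\psi$ with $\psi(0)=0$,
$$\mathbb E_{\rm unif}\big[(1-x_i)\psi(\sigma_i)\big]\ge\psi(F_i)/4.\tag{2}$$
In particular, $R_{\rm F}/4\le R_{\rm DF}\le R_{\rm F}$.

### B. Two Classes of Channels

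**Definition 1.** The channel is *rSNR-degraded* if $a_{ki}\ge a_{ki'}$ whenever $k<i<i'$.

This is the definition of [1], with ties allowed and with no geometry imposed. It covers nodes placed in decoding order on a line, with equal noise variances and any powers and spacings.

**Definition 2.** A *path-loss network* has nodes at points $y_i\in\mathbb R^d$ and gains $\lambda_{k,i}=\kappa\max\{1,d_{k,i}\}^{-\eta}$. Here $d_{k,i}$ is the Euclidean distance and $\kappa,\eta>0$. Its *noise ratio* is $\Delta=\max_iN_i/\min_iN_i$.

### C. Approximation Algorithms

An *$\alpha$-approximation* is a randomized algorithm that, with probability at least $1/2$, outputs a schedule with at most $D-1$ states and $R(p)\ge\alpha R_{\rm DF}$. Repetition makes the failure probability exponentially small.

Inputs are rational numbers written in binary, and "poly" denotes a polynomial of fixed degree in the input length. Irrational path losses can be rounded with negligible relative error. By the concavity of $\Gamma$, this changes each rate by at most the same relative amount.

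## III. Near-Optimal Schedules

### A. The rSNR-Degraded HD-MRC

**Theorem 1.** For every $\epsilon\in(0,1)$, rSNR-degraded channels have a $(1-\epsilon)$-approximation with running time $D^{c}\cdot\mathrm{poly}$, where $c$ is bounded by a polynomial in $1/\epsilon$.

*Remark 1.* The guarantee also holds against DF with the best subset of relays, kept in the same order. Indeed, let an unused relay listen all the time. It hears the same upstream transmitters as the next used node, with gains at least as large. So omitting relays cannot increase (1).

*Sketch of Proof of Theorem 1:* We reduce the maximin to maximizing a weighted sum of reception rates over a single state. We then replace $\Gamma$ by an average of a constant number of truncated linear functions. Degradedness lets us approximate the relevant received powers by sums of linear forms on a tree, with $O(\log D)$ forms along each root-to-leaf path. A linear program of polynomial size guesses the values of these forms, and rounding it preserves the guesses. The full proof is in Section V and Appendices A and B.

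### B. Path-Loss Networks and Arbitrary Gains

Call $\Phi\ge4$ an *$\epsilon$-range* of a path-loss network if
$$\sum_{k:\ d_{k,i}>\Phi}a_{ki}\le10^{-7}\epsilon^4R_{\rm F}\qquad\text{for all }i.$$
The maximum of $4$ and the diameter is always an $\epsilon$-range.

**Theorem 2.** Fix $d$, $\eta$, and $\epsilon\in(0,1)$. Path-loss networks with $\epsilon$-range $\Phi$ and noise ratio $\Delta$ have a $(1-\epsilon)$-approximation with running time
$$\Phi^{\,c\log(2\Delta)\log\log\Phi}\cdot\mathrm{poly},\qquad c=c(d,\eta,\epsilon).$$

*Remark 2.* Suppose that $\Delta$ is bounded. The first factor is then independent of $D$ in two standard regimes.

- *Dense networks:* the nodes lie in a fixed bounded region.
- *Extended networks:* $\eta>d$, the nodes are at least unit distance apart, and $\kappa P_k/N_i\le AR_{\rm F}$ for a constant $A$. The sum defining the range is $O(AR_{\rm F}\Phi^{d-\eta})$, so a constant $\Phi$ suffices.

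If $\Phi$ and $\Delta$ are polynomial in $D$, the time is quasi-polynomial.

**Theorem 3.** For arbitrary gains and $\epsilon\in(0,1/2)$, there is a $(1/2-\epsilon)$-approximation whose running time is polynomial in the input length and $1/\epsilon$.

## IV. Limits to Approximation

**Theorem 4.**

(a) There is a constant $c$ such that approximating $R_{\rm DF}$ within a factor $1-D^{-c}$ is NP-hard for rSNR-degraded channels. This holds even with strict inequalities in Definition 1.

(b) Approximating $R_{\rm DF}$ within a factor $1-10^{-5}$ is NP-hard for path-loss networks with $d=1$ and $\eta=2$, when the positions, powers, noise variances, and decoding order are unrestricted.

The proof is in Appendix C.

*Remark 3.* Both reductions use numbers with polynomially many bits. The gains in (a) are not required to come from a placement of the nodes. The networks in (b) have exponentially large diameter and noise ratio.

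## V. Finding the Schedules

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and
$$U=16R_{\rm F}/\epsilon,\qquad J=\lceil3000/\epsilon^2\rceil,\qquad\delta=1/J,\qquad K=4/\delta^2.$$

### A. An Algorithm for Arbitrary Gains

**Lemma 1.** One can compute in polynomial time rational numbers $M_1,\dots,M_J\ge\delta R_{\rm F}$ with the following property. Let
$$g_i(x)=(1-x_i)\frac1J\sum_{j=1}^J\min\Big\{1,\frac{\sigma_i(x)}{M_j}\Big\},\qquad V(p)=\min_{i\ge2}\mathbb E_p\,g_i.$$
Then $UV(p)\le R(p)$ for all $p$, and
$$U\max_pV(p)\ge(1-\epsilon/4)R_{\rm DF}-2\delta U.$$

*Proof:* Let $\psi=\min\{\Gamma/U,1\}$ and $G(M)=\psi(M)-M\psi'_+(M)$, where $\psi'_+$ is the right derivative. By concavity, $G$ is a distribution function on $(0,\infty)$, with $dG=-M\,d\psi'_+$. Therefore
$$\int\min\{1,y/M\}\,dG(M)=G(y)+y\psi'_+(y)=\psi(y).$$
By bisection, find $M_j$ between the $(j/J)$-quantile of $G$ and $1+\delta$ times that quantile. The integrand is nonincreasing in $M$ and lies in $[0,1]$, so
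$$\psi(y)-2\delta\le\frac1J\sum_j\min\{1,y/M_j\}\le\psi(y).\tag{3}$$
This gives $UV(p)\le R(p)$. Also $\delta\le G(M_j)\le\psi(M_j)\le M_j/(U\ln2)$, so $M_j\ge\delta R_{\rm F}$.

Mix an optimal schedule, with weight $1-\epsilon/4$, and the uniform schedule, with weight $\epsilon/4$. Consider $U\,\mathbb E[(1-x_i)\psi(\sigma_i)]$ under this mixture. If $\Gamma(F_i)\le U$, no truncation occurs, and it is at least $(1-\epsilon/4)R_{\rm DF}$. Otherwise, by (2), it is at least $\epsilon U/16=R_{\rm F}\ge R_{\rm DF}$. Now apply (3). ∎

For a probability vector $\mu$ on $\{2,\dots,D\}$, write $g_\mu=\sum_i\mu_ig_i$. An *$\alpha$-oracle* takes $\mu$ and returns a random state $X$ with
$$\mathbb E\,g_\mu(X)\ge\alpha\max_xg_\mu(x)-7\delta.$$

---

**Algorithm 1 (from states to a schedule)**

1. Set $w_i=1$ for $2\le i\le D$, and $T=\lceil\delta^{-2}\ln D\rceil$.
2. For $t=1,\dots,T$, call the oracle with $\mu^t=w/\|w\|$ to get a state $X^t$. Then multiply each $w_i$ by $1-\delta g_i(X^t)$.
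3. Maximize $V(p)$ over schedules on $X^1,\dots,X^T$ by linear programming, and take a basic optimal solution.
4. Run Steps 1–3 independently $\lceil2/\epsilon\rceil$ times. Output the schedule with the largest $V$.

---

**Lemma 2.** With an $\alpha$-oracle, $\epsilon<\alpha\le1$, Algorithm 1 is an $(\alpha-\epsilon)$-approximation.

*Proof:* After Step 2, every $i$ satisfies
$$\exp\Big(-(\delta+\delta^2)\sum_tg_i(X^t)\Big)\le w_i\le\|w\|\le D\exp\Big(-\delta\sum_tg_{\mu^t}(X^t)\Big).$$
So the schedule in Step 3 has $V(p)\ge\frac1T\sum_tg_{\mu^t}(X^t)-2\delta$. For every $\mu$ we have $\max_xg_\mu(x)\ge\max_{p'}V(p')$. Lemma 1 and $U\le64R_{\rm DF}/\epsilon$ then give
$$\mathbb E[UV(p)]\ge(\alpha-\epsilon/4)R_{\rm DF}-11\delta U\ge(\alpha-\epsilon/2)R_{\rm DF}.$$
Since $UV(p)\le R(p)\le R_{\rm DF}$, one run has $UV(p)\ge(\alpha-\epsilon)R_{\rm DF}$ with probability at least $\epsilon/2$. Step 4 raises this probability above $1/2$.

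The program in Step 3 has $D$ constraints apart from nonnegativity. A basic solution thus has at most $D$ nonzero variables. In a successful run one of them is the objective value, so at most $D-1$ states are used. ∎

*Proof of Theorem 3:* We have $g_i=(1-x_i)\phi(\sigma_i)$, where $\phi$ is nonnegative, nondecreasing, and concave, and $\sigma_i$ does not depend on $x_i$. The mixed second difference of $g_i$ in two coordinates other than $i$ is nonpositive by concavity. In coordinate $i$ and one other, it is nonpositive by monotonicity.

Hence $g_\mu$ is a nonnegative submodular function of the set of transmitting relays. For any such function, the randomized algorithm of Buchbinder et al. [17] attains half the maximum in expectation with linearly many evaluations. It is therefore a $1/2$-oracle, and Lemma 2 applies. ∎

### B. An Algorithm for Gains with a Tree Structure

Define vectors $b_{ij}\in[0,1]^D$ by $b_{ij}(k)=\min\{1,a_{ki}/M_j\}$. For binary $x$,
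$$\min\{1,\sigma_i(x)/M_j\}=\min\{1,\langle b_{ij},x\rangle\}.$$
Call the pair $(i,j)$ *saturated* if $\|b_{ij}\|>K$. Saturated pairs will be served by turning on a small random set of relays. The other pairs are handled by the following structure.

**Definition 3.** A *probe system* consists of:

- a rooted binary tree with leaves $1,\dots,D$;
- nonzero nonnegative vectors $q\in\mathbb R^D$, called *probes*, each attached to a vertex $v(q)$ and supported on the leaves below $v(q)$;
- for each unsaturated $(i,j)$, a set $\mathcal Q_{ij}$ of probes attached on the path from the root to leaf $i$, such that $\hat b_{ij}=\sum_{q\in\mathcal Q_{ij}}q\le b_{ij}$ coordinatewise.

A leaf counts as being below itself. The *load* $\Lambda$ is the largest number of probes attached along a root-to-leaf path. The *error* is
$$\mathcal E=\sum_i\frac{\mu_i}{J}\sum_{j:\ (i,j)\text{ unsaturated}}\|b_{ij}-\hat b_{ij}\|.$$

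Put $\theta=(\delta/K)^2$. We split each probe $q$ into *pieces*, working in the subtree of $v(q)$ and giving leaf $k$ the weight $q_k$. Initially all leaves are unassigned. While some vertex has unassigned weight more than $\theta\|q\|$ below it, choose a lowest such vertex $u$. Its unassigned leaves form a piece, whose *top* is $u$.

There are fewer than $1/\theta$ pieces, and the weight left over is at most $\theta\|q\|$. Since the tree is binary, a piece whose top is not a leaf weighs at most $2\theta\|q\|$.

A *label* of $q$ assigns to each piece $\Pi$ a multiple $z_\Pi$ of $\theta^2\|q\|$ in $[0,\|q\|]$. This is a guess for $\sum_{k\in\Pi}q_kx_k$. Write $z_q=\sum_\Pi z_\Pi$.

A *history* at a vertex $u$ specifies a label for every probe attached at $u$ or an ancestor of $u$. If $u$ is leaf $k$, it also specifies $x_k$, subject to $x_1=1$ and $x_D=0$. Write $h'\succeq h$ if $h'$ extends $h$.

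Our linear program has a variable $\pi_u(h)\ge0$ for each vertex $u$ and each history $h$ at $u$. The variables at the root sum to one. For every $u$ and $h$ we require
$$\sum_{h'\succeq h}\pi_{u'}(h')=\pi_u(h)\quad\text{for each child }u'\text{ of }u,\tag{4}$$
$$\sum_{k\in\Pi}q_k\sum_{h'\succeq h}\pi_k(h')\,x_k(h')\ge z_\Pi(h)\,\pi_u(h)\tag{5}$$
for each probe $q$ and each of its pieces $\Pi$ with top $u$. The objective, to be maximized, is
$$\sum_i\mu_i\sum_h\pi_i(h)\,(1-x_i(h))\,\frac1J\sum_j\hat H_{ij}(h).\tag{6}$$
Here $\hat H_{ij}=1$ for saturated pairs, and $\hat H_{ij}(h)=\min\{1,\sum_{q\in\mathcal Q_{ij}}z_q(h)\}$ for the others.

---

**Algorithm 2 (from a probe system to a state)**

1. Solve the linear program.
2. Draw a history at the root according to $\pi_{\rm root}$. Given the history $h$ at $u$, let each child $u'$ independently draw $h'\succeq h$ with probability $\pi_{u'}(h')/\pi_u(h)$. The leaves define a state $X$.
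3. Select each relay independently with probability $\delta$, and make the selected relays transmit. Output the resulting state $X'$.

---

**Lemma 3.** Algorithm 2 runs in time $(2/\theta)^{O((\Lambda+1)/\theta)}\cdot\mathrm{poly}$, and
$$\mathbb E\,g_\mu(X')\ge\max_xg_\mu(x)-\mathcal E-5\delta.$$

The proof is in Appendix A.

### C. Application to the Two Classes

**Lemma 4.** Given $\mu$, one can construct a random probe system with $\mathbb E\,\mathcal E\le2\delta$ and with load at most

(a) $c\log D$ for rSNR-degraded channels, where $c$ is polynomial in $1/\epsilon$;

(b) $c\log(2\Delta)\log\Phi\log\log\Phi$ for path-loss networks, where $c=c(d,\eta,\epsilon)$.

The construction takes time polynomial in the input length and in this bound.

The proof is in Appendix B.

*Proof of Theorems 1 and 2:* By Lemmas 3 and 4, constructing a probe system and running Algorithm 2 is a $1$-oracle. Use it in Algorithm 1 and apply Lemma 2. The running times follow by substituting the loads into Lemma 3. ∎

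## VI. Reflections

For rSNR-degraded channels, optimal DF scheduling has a randomized polynomial-time approximation scheme, and no fully polynomial one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Degradedness was used in [1] to identify the bottleneck nodes. Here it serves a second purpose: it lets many receivers share a few estimates of received power.

The exponents are large, so the algorithms are not practical as they stand. They optimize the rate (1) for a given decoding order and do not determine the capacity. We leave open whether the exponent in Theorem 1 can be made independent of $\epsilon$, whether the factor $\log\log\Phi$ in Theorem 2 is needed, and what the best ratio is for arbitrary gains.

## Appendix A: Proof of Lemma 3

Each probe has at most $(1+\theta^{-2})^{1/\theta}$ labels, and the tree has fewer than $2D$ vertices. This bounds the size of the program and gives the running time.

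Define
$$H(x)=\sum_i\mu_i(1-x_i)\frac1J\sum_jH_{ij}(x),$$
where $H_{ij}=1$ for saturated pairs and $H_{ij}(x)=\min\{1,\langle b_{ij},x\rangle\}$ otherwise. Then $H\ge g_\mu$. For every unsaturated pair,
$$\sum_{q\in\mathcal Q_{ij}}\|q\|\le\|b_{ij}\|\le K.\tag{7}$$

*The value of the program.* Fix a state $x$. Label every piece by its true value $\sum_{k\in\Pi}q_kx_k$, rounded down. Putting all mass on the resulting histories gives a feasible solution.

For each probe, the leftover leaves and the rounding each lose at most $\theta\|q\|$. So $z_q\ge\langle q,x\rangle-2\theta\|q\|$. By (7), the optimal value $\mathrm{LP}$ satisfies
$$\mathrm{LP}\ge\max_xH(x)-\mathcal E-2\theta K\ge\max_xg_\mu(x)-\mathcal E-2\delta.\tag{8}$$

*The loss in Step 2.* Let $h_u$ be the history drawn at $u$. By (4), it has law $\pi_u$. Given $h_u$, the histories in the subtree of $u$ are independent of those outside it.

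Fix a probe $q$. For a piece $\Pi$ with top $u$, let
$$Z_\Pi=\sum_{k\in\Pi}q_kX_k,\qquad\Xi_\Pi=Z_\Pi-\mathbb E[Z_\Pi\mid h_u].$$
Constraint (5) says that $\mathbb E[Z_\Pi\mid h_u]\ge z_\Pi$. Hence
$$\langle q,X\rangle\ge z_q+\sum_\Pi\Xi_\Pi.\tag{9}$$

We claim that the $\Xi_\Pi$ are orthogonal. Suppose that $\Pi$, with top $u$, was formed before $\Pi'$. Once $\Pi$ is formed, no unassigned leaf remains below $u$. So neither the top of $\Pi'$ nor any leaf of $\Pi'$ lies in the subtree of $u$, and $\Xi_{\Pi'}$ is a function of the histories outside that subtree. Given these histories and $h_u$, the variable $\Xi_\Pi$ has mean zero. Thus $\mathbb E[\Xi_\Pi\Xi_{\Pi'}]=0$.

If the top of $\Pi$ is a leaf, then $\Xi_\Pi=0$, because the history at a leaf includes its bit. Otherwise $0\le Z_\Pi\le q(\Pi)\le2\theta\|q\|$, where $q(\Pi)$ is the weight of the piece. In that case
$$\mathbb E\,\Xi_\Pi^2\le q(\Pi)^2/4\le\theta\|q\|\,q(\Pi).$$
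By orthogonality, $\mathbb E\big|\sum_\Pi\Xi_\Pi\big|\le\sqrt\theta\,\|q\|$.

The function $\min\{1,\cdot\}$ is nondecreasing and $1$-Lipschitz. So (6), (7), and (9) give
$$\mathbb EH(X)\ge\mathrm{LP}-K\sqrt\theta=\mathrm{LP}-\delta.\tag{10}$$

*The loss in Step 3.* A listening node keeps listening with probability at least $1-\delta$, and no $\sigma_i$ decreases.

For a saturated pair, $\langle b_{ij},X'\rangle\ge\sum_kb_{ij}(k)\xi_k$, where the $\xi_k$ are independent Bernoulli$(\delta)$ selection variables. We may include one for the source, which always transmits. The sum has mean $m>\delta K=4/\delta$ and variance at most $m$. By Chebyshev's inequality, it is below $1$ with probability at most $4/m\le\delta$.

Hence $\mathbb E[g_\mu(X')\mid X]\ge H(X)-2\delta$. Together with (8) and (10), this proves the lemma. ∎

## Appendix B: Proof of Lemma 4

### A. A Randomly Shifted Grid

Given $\gamma\in(0,1)$ and $\Phi\ge1$, let
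$$L=\lceil\log_2(2d\Phi/\gamma)\rceil,\qquad m=\lceil\log_2(4d^2/\gamma^2)\rceil.$$
Choose $\omega$ uniformly from $\{0,\dots,2^L-1\}^d$. For $0\le\ell\le L$, the *cells* of level $\ell$ are the cubes $\omega+2^\ell(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Divide each cell into $2^{md}$ equal half-open cubes, its *tiles*.

**Grid property.** Let two points be at distance at most $\rho$, where $1\le\rho\le\Phi$. With probability at least $1-\gamma$, they have a common cell, and the tiles of their smallest common cell have diameter at most $\gamma\rho$.

To see this, take the least $\ell$ with $2^\ell\ge2d\rho/\gamma$. In each coordinate, at most $2\rho$ integers lie between the points, and each is a level-$\ell$ boundary with probability $2^{-\ell}$. So the points are separated at level $\ell$ with probability at most $\gamma$. Otherwise their smallest common cell has side less than $4d\rho/\gamma$, and the choice of $m$ gives the claim.

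When the nodes are placed at points, the node sets of any two cells are nested or disjoint. We take a binary tree in which each nonempty such set is the leaf set of a vertex, and attach the probes of a cell to that vertex. The load is at most $L+1$ times the largest number of probes of one cell.

### B. rSNR-Degraded Channels

*Placement.* Put $\mu_1=0$. Partition $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_D$ with $|I_i|=1+\lfloor D\mu_i\rfloor$. Then $n\le2D$ and $\mu_i\le|I_i|/D$. Place node $i$ at a uniformly random $y_i\in I_i$, independently of the others. Use an independent grid with $d=1$, $\Phi=n$, and $\gamma=\delta/(8K)$.

*Profiles.* Fix $j$. Let $i^+$ be the first node $i'\ge i$ for which $(i',j)$ is unsaturated. For each node $k$, define on the integers
$$\beta_k(t)=\begin{cases}1,&t\in I_k,\\ b_{i^+j}(k),&t\in I_i,\ i>k,\text{ and }i^+\text{ exists},\\0,&\text{otherwise.}\end{cases}$$
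By degradedness, $\beta_k$ is nonincreasing from the start of $I_k$ onward. If $(i,j)$ is unsaturated and $k<i$, then $\beta_k(y_i)=b_{ij}(k)$. Since $(i^+,j)$ is unsaturated,
$$\sum_k\beta_k(t)\le K+1\qquad\text{for all }t.\tag{11}$$

*Probes.* Take a cell $C$ of level at least one, and a tile $Q$ in its right half that contains a node. Attach to $C$ the probe with
$$q_k=\min_{t\in Q\cap\mathbb Z}\beta_k(t)\quad\text{if }y_k\text{ is in the left half of }C,$$
and $q_k=0$ otherwise. Zero vectors are omitted. Over all $j$, the load is at most $(L+1)J2^m$, which is of the required order.

Let $\mathcal Q_{ij}$ consist of the probes for this $j$ with $y_i\in Q$. A node $k$ can appear in one of them only if $k<i$ and $C$ is the smallest common cell of $y_k$ and $y_i$. So it appears at most once, with $q_k\le\beta_k(y_i)$. Hence $\hat b_{ij}\le b_{ij}$.

*Error.* Fix $k$ and $y_k$, and put $f(\rho)=\beta_k(y_k+\rho)$ for integers $\rho\ge1$. Let $(i,j)$ be unsaturated, with $i>k$ and $y_i=y_k+\rho$. The grid property gives
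$$\mathbb E_\omega\big[b_{ij}(k)-\hat b_{ij}(k)\big]\le\gamma f(\rho)+f(\rho)-f(\rho+\lfloor\gamma\rho\rfloor).\tag{12}$$
The right side is nonnegative for every $\rho$. Moreover,
$$\sum_{\rho\ge1}\big[f(\rho)-f(\rho+\lfloor\gamma\rho\rfloor)\big]\le\gamma\sum_{\rho\ge1}f(\rho).$$
Indeed, $f$ is a nonnegative combination of indicators of intervals $\{1,\dots,e\}$. For such an indicator, only values $\rho$ with $e-\lfloor\gamma e\rfloor<\rho\le e$ contribute to the left side.

Average (12) over $y_i\in I_i$, multiply by $\mu_i\le|I_i|/D$, and sum over $i$. The result is at most $(2\gamma/D)\sum_t\beta_k(t)$. Summing over $k$, using (11), and averaging over $j$, we obtain
$$\mathbb E\,\mathcal E\le2\gamma(K+1)n/D\le8\gamma K=\delta.$$

### C. Path-Loss Networks

Use the actual positions, the $\epsilon$-range $\Phi$, and $\gamma=\delta/((\eta+6)K)$. Round each $N_i$ up to the next number $\bar N_i$ of the form $(1+\gamma)^s\min_{i'}N_{i'}$, with $s$ an integer. At most $2+\log_{1+\gamma}\Delta$ values occur.

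*Probes.* Take a cell $C$ and a tile $Q$ of $C$ that contains a node. Let $\mathcal A(C,Q)$ be the set of nodes of $C$ outside the child cell containing $Q$. At level zero, let it be the set of all nodes of $C$. For $y_i\in Q$, these are exactly the nodes whose smallest common cell with $i$ is $C$.

For each $j$ and each rounded noise value $\bar N$, define
$$w_k=\min\Big\{1,\ \frac{P_k\min_{i':\,y_{i'}\in Q}\lambda_{k,i'}}{\bar NM_j}\Big\}\quad\text{for }k\in\mathcal A(C,Q),$$
and $w_k=0$ otherwise. A *prefix* of $w$ is obtained by setting all coordinates from some index onward to zero.

Put $\tau=\gamma/(L+1)$. For each integer $s\ge0$ with $\tau(1+\gamma)^s\le K$, attach to $C$ the shortest prefix of $w$ of norm at least $\tau(1+\gamma)^s$, if there is one. The load is at most
$$(L+1)\,2^{md}J\,\big(2+\log_{1+\gamma}\Delta\big)\big(1+\log_{1+\gamma}(K/\tau)\big),$$
which is of the required order.

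Let $(i,j)$ be unsaturated. At level $\ell$, take the cell and tile containing $y_i$, and the vector $w$ for $j$ and $\bar N_i$. Let $w^\ell$ be its prefix on the indices $k<i$. The vectors $w^\ell$ have disjoint supports, and $\sum_\ell w^\ell\le b_{ij}$. In particular, $\sum_\ell\|w^\ell\|\le K$.

If $\|w^\ell\|\ge\tau$, put in $\mathcal Q_{ij}$ the probe for the largest $s$ with $\tau(1+\gamma)^s\le\|w^\ell\|$. This probe is a prefix of $w^\ell$. Hence $\hat b_{ij}\le b_{ij}$.

*Error.* There are three contributions to $\mathbb E\|b_{ij}-\hat b_{ij}\|$.

1. Replacing the vectors $w^\ell$ by probes loses at most $\sum_\ell(\gamma\|w^\ell\|+\tau)\le\gamma K+\gamma$.
2. Let $k<i$ and $d_{k,i}\le\Phi$. Apply the grid property with $\rho=\max\{1,d_{k,i}\}$. With probability at least $1-\gamma$, we get $\sum_\ell w^\ell_k\ge(1+\gamma)^{-\eta-1}b_{ij}(k)$. The expected loss over all such $k$ is at most $(\eta+2)\gamma K$.
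3. Nodes with $d_{k,i}>\Phi$ lose at most $10^{-7}\epsilon^4R_{\rm F}/M_j\le\delta$ in total. Here we use $M_j\ge\delta R_{\rm F}$ and $\delta^2\ge10^{-7}\epsilon^4$.

The sum is at most $(\eta+4)\gamma K+\delta\le2\delta$. ∎

## Appendix C: Proof of Theorem 4

We reduce from set splitting. The input is a family of three-element sets, and a two-coloring *splits* a triple if the triple is not monochromatic. Guruswami [18] proved hardness of approximation within any factor better than $19/20$, even on satisfiable instances. In particular, it is NP-hard to distinguish families in which all triples can be split from those in which every coloring leaves at least a fraction $1/21$ unsplit.

We also use
$$\ln(1+y)\le y-y^2/4\qquad(|y|\le1/2).\tag{13}$$

### A. rSNR-Degraded Channels

Add a private fourth element to every triple. All triples can be split exactly when some binary assignment has two ones in every quadruple. Take two disjoint copies of the resulting family, with $m$ elements and quadruples $C_1,\dots,C_n$ in total. If a solution exists, using it on one copy and its complement on the other gives a solution with $m/2$ ones.

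Define
$$w_{kc}=3(n+1-c)+\mathbf 1\{k\in C_c\},\qquad W=4mn,\qquad Y_c=\sum_kw_{kc}\big(x_k-\tfrac12\big),$$
where $k$ ranges over the elements. Then $\sum_kw_{kc}\le W$, and
$$Y_c=3(n+1-c)\Big(\sum_kx_k-\frac m2\Big)+\Big(\sum_{k\in C_c}x_k-2\Big).$$
Each $Y_c$ is an integer, and it vanishes only if both brackets vanish. So if the family can be split, some assignment and its complement make every $Y_c$ zero. Otherwise, every assignment has $\sum_cY_c^2\ge1$.

*The channel.* Put
$$\xi=\frac1{12nW^2},\qquad t=\lceil\log_2(1/\xi)\rceil,\qquad A=2^t,\qquad\tau=\frac{\xi}{2t}.$$
The nodes, in order, are the source, the $m$ elements, and then helper $1$, test $1$, …, helper $n$, test $n$. The last test is the destination. The nonzero values of $a_{ki}$ are as follows.

| Link | Value |
|---|---|
| source to each element | $A^2-1$ |
| element to each later element | $A/m$ |
| element $k$ to helper $c$ and to test $c$ | $Aw_{kc}/W$ |
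| helper $c$ to test $c$ | $A\big(1-\sum_kw_{kc}/(2W)\big)-1$ |
| the node just before a helper, to that helper | $2^{t/\tau}$ |

The last row overrides the third for the link from the last element to helper $1$. The values of each transmitter are nonincreasing downstream, so the channel is rSNR-degraded. When its helper transmits, test $c$ has $1+\sigma=A(1+Y_c/W)$.

*If the family can be split.* Use the solution and its complement for a fraction $(1-\tau)/2$ each, with the helpers transmitting and the tests listening. For the remaining fraction $\tau$, let the helpers listen while the nodes just before them transmit. Every node receives at least $(1-\tau)t=t-\xi/2$.

*If it cannot.* Suppose that $R(p)\ge t-\xi$. An element receives at most $\log_2(A^2+A)\le2t+2\xi$ while listening, so it transmits with probability at most $1/2+\xi$. Hence $\mathbb EY_c\le W\xi$ for all $c$. Some $c$ has $\mathbb EY_c^2\ge1/n$. By (13), that test receives at most
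$$t+\Big(\xi-\frac1{4nW^2}\Big)\log_2e<t-\xi,$$
a contradiction.

To make the degradedness strict, add $\xi(D+1-i)/(8D^2)$ to every $a_{ki}$ with $k<i$. This raises each rate by at most $\xi/4$. A relative gap of at least $\xi/(4t)$ remains, which is inverse polynomial in $D$. All numbers have polynomially many bits.

### B. Path-Loss Networks

Take $n$ triples on the elements $1,\dots,m$, with every element in some triple. We first use the unmodified law $\lambda_{k,i}=d_{k,i}^{-2}$. Multiplying all positions by the reciprocal $B$ of the smallest distance, and all powers by $B^2$, then gives the same channel under Definition 2 with $\kappa=1$.

*The network.* Let $A=c_0D^3$, where $c_0$ is a large integer constant and $D=8n+m+1$. The nodes, in order, are:

1. The source, at $0$, with power $1$.
2. *Proxies* $(c,s)$ for $1\le c\le n$ and $1\le s\le4$, in lexicographic order. Proxy $(c,s)$ is at $c+A^{s-5}$ and has power $A^{2s-9}$.
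3. A *triple test* at each point $c$, for $1\le c\le n$.
4. For $e=1,\dots,m$ in turn, *element* $e$ followed by its link tests. Element $e$ is at $-A^{-e^2}$ and has power $A^{2e+1}$. Whenever $e$ is the $s$-th member of triple $c$, there is a *link test* for $e$ and $(c,s)$, at $c+A^{s-5}(1+cA^{-e})$.

Tests have power zero, and the last test is the destination. The powers received from upstream nodes are as follows, with absolute implied constants.

| Receiver | Main senders | Power from each main sender | From any other node |
|---|---|---|---|
| proxy | source | at least $D^{-2}$ | $O(1/A)$ |
| triple test $c$ | the four proxies $(c,s)$ | $A$ | $O(1)$ |
| element $e$ | source | $A^{2e^2}$ | $O(A^{2e^2-1})$ |
| link test | $e$ and $(c,s)$ | $(1+O(1/A))A^{2e+1}/c^2$ | $O(A^{2e-1})$ |

Define an *ideal channel* that has only the links from main senders. Their SNR is $3$ at proxies and elements, $1/2$ at triple tests, and $1$ at link tests. By the table, we can choose the noise variances so that the incoming SNRs of each node differ from the ideal ones by $O(D^3/A)$ in total. For large $c_0$, all rates then differ by at most $10^{-5}$. It remains to analyze the ideal channel.

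*If the family can be split.* Give the elements a splitting coloring. For $s\le3$, give proxy $(c,s)$ the opposite of its element's value. Choose proxy $(c,4)$ so that exactly two of the four proxies transmit. Use this assignment and its complement for half the time each, with all tests listening. Every node receives rate $1$.

*If every coloring leaves at least $n/21$ triples unsplit.* Suppose that $R(p)\ge1-\xi$ with $\xi=10^{-4}$. Each proxy and element then transmits with probability at most $(1+\xi)/2$.

At a test, let $y=(\sigma-1)/2$, so that $\Gamma(\sigma)=1+\log_2(1+y)$. We have $|y|\le1/2$ and $\mathbb Ey\le\xi/2$. Also $|y|\ge1/4$ whenever $\sigma\ne1$. By (13),
$$1-\xi\le1+\Big(\frac\xi2-\frac{\Pr\{\sigma\ne1\}}{64}\Big)\log_2e,$$
so $\Pr\{\sigma\ne1\}\le80\xi$.

In any state, an unsplit triple has $\sigma\ne1$ at its triple test or at one of its three link tests. Taking expectations gives $n/21\le320\xi n$, which is false.

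So the actual network has $R_{\rm DF}\ge1-10^{-5}$ in the first case and $R_{\rm DF}\le1-9\cdot10^{-5}$ in the second. ∎

## References

[1] L. Ong, M. Motani, and S. J. Johnson, "On capacity and optimal scheduling for the half-duplex multiple-relay channel," *IEEE Trans. Inf. Theory*, 2012; arXiv:1207.3850.

[2] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, 2005.

[3] G. Kramer, M. Gastpar, and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, 2005.

[4] W. Wang, L. Ong, and M. Motani, "Transmission schedule optimization for half-duplex multiple-relay networks," in *Proc. WiOpt*, 2009.

[5] E. Beres and R. Adve, "Optimal relay-subset selection and time-allocation in decode-and-forward cooperative networks," arXiv:0812.3890.

[6] R. Etkin, F. Parvaresh, I. Shomorony, and A. S. Avestimehr, "On min-cut algorithms for half-duplex relay networks," arXiv:1305.2548.

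[7] M. Cardone, D. Tuninetti, and R. Knopp, "On the optimality of simple schedules for networks with multiple half-duplex relays," arXiv:1412.1993.

[8] Y. H. Ezzeldin, M. Cardone, C. Fragouli, and D. Tuninetti, "Efficiently finding simple schedules in Gaussian half-duplex relay line networks," arXiv:1701.04426.

[9] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, 2012.

[10] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, 1998.

[11] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, 1987.

[12] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.

[13] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, 2000.

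[14] M. Dinitz, G. Kortsarz, and S. Li, "Degrees and network design: New problems and approximations," arXiv:2302.11475.

[15] É. Bamas, S. Li, and L. Rohwedder, "Randomized rounding over dynamic programs," arXiv:2511.03490.

[16] J. Hartline, V. Mirrokni, and M. Sundararajan, "Optimal marketing strategies over social networks," in *Proc. WWW*, 2008.

[17] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, "A tight linear time (1/2)-approximation for unconstrained submodular maximization," *SIAM J. Comput.*, 2015.

[18] V. Guruswami, "Inapproximability results for set splitting and satisfiability problems with no mixed clauses," *Algorithmica*, 2004.
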